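# Horizon-Wide Consistency Constraints for Pareto Optimality in Convex Linear-Quadratic Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether consistency constraints alone can lead subsystems that minimize only their own costs, in parallel, to a Pareto-optimal plan. We consider decoupled linear dynamics, quadratic costs, smooth convex constraints with pairwise coupling, and a strictly feasible initial plan. For stagewise consistency sets that contain the previous plan, the answer is negative: however the sets are updated, all subsystems can lose an arbitrarily large factor at once. The answer becomes positive if each subsystem instead receives one budget for the whole horizon. Neighbors exchange only trajectories, all iterates are feasible, and no subsystem's cost increases. For a sufficiently small constant budget, the total cost that can still be saved without harming any subsystem is $O(1/t)$ after $t$ rounds, with constants that may be exponential in the number of subsystems. Budgets $(t+1)^{-\omega}$ yield Pareto optimality on every such problem if $1/2<\omega\le 1$, and fail on some problem if $0\le\omega<1/2$.

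## I. INTRODUCTION

Coupled state constraints are a central difficulty in distributed model predictive control (DMPC), since plans that are safe one at a time may be unsafe together. Sequential schemes let neighbors optimize in turn [4]. Consistency constraints allow parallel optimization by confining each subsystem to a set that is compatible with the sets of its neighbors. In [3], these sets surround fixed reference trajectories. Wiltz, Chen and Dimarogonas [1] showed that the references can be updated at every time-step, and later added robust and iterative versions [2]. The contracts in [5] use adaptive cells. In all these works, the coupled constraints are replaced by separate sets for the individual prediction stages. The benefit of the updates in [1], [2] is shown by simulation, which leaves open how good the plans can become.

Distributed methods with optimality guarantees rely on more information. In cooperative DMPC, every subsystem minimizes a plantwide cost [6]. Violation-free decomposition methods adjust auxiliary variables to minimize the sum of all costs [7]. In both cases an individual cost may increase.

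The closest ideas come from economics. Constraint proposal methods let two parties report their preferred points on a plane chosen by a mediator [8]. Traders who take turns optimizing against a market maker's invariant reach a Pareto optimum relative to that fixed invariant [9], [10]. Repeated double auctions reduce the remaining surplus at rate $1/t$, using a central auctioneer, a numeraire and reported valuations [11]. Centralized multiobjective barrier methods are studied in [12].

In this paper, we keep the selfish parallel local problems of [1] and ask whether any choice of consistency sets makes them efficient. For convex linear-quadratic problems with a strictly feasible initial plan, we obtain three results.

1. Horizon-wide sets, built from a barrier and a budget, lead to a Pareto optimum of the original, untightened problem. For suitably small budgets, the gap has the exact order of the inverse accumulated budget, unless the unconstrained optima are jointly feasible (Theorem 3). For long enough horizons, the upper bound carries over to the closed loop (Theorem 4).
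2. Among polynomially decaying budgets, the exponent $1/2$ separates schedules that need no tuning from schedules that can fail (Proposition 5).
3. Stagewise sets that contain the previous plan cannot achieve this, whatever their shape, update rule or number of iterations (Proposition 6).

Our sets adapt the market maker's invariant from [9], [10]. We combine it with the inverse barrier [13] and a standard convexity splitting, cf. [14]. In contrast to [9], [10], all subsystems move at once, and the safety margin must be used up without freezing the iteration. The rate is obtained from a Nash product [15] of the remaining gains.

Section II states the problem, and Section III presents the algorithm and its guarantees. Section IV compares it with stagewise schemes, and Section V concludes.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\#$ for cardinality, and $\|x\|_P^2=x^TPx$. The vector $(v_i,z_{-i})$ is $z$ with its $i$-th block replaced by $v_i$, and $\nabla_i$ is the gradient in that block.

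## II. PROBLEM FORMULATION

### A. System Dynamics and Constraints

Subsystems $i\in\mathcal V=\{1,\dots,M\}$ obey
$$x_i[k+1]=A_ix_i[k]+B_iu_i[k],$$
$$h_i(x_i,u_i)\le \mathbf 0,\qquad c_{ij}(x_i,x_j)\le \mathbf 0,\quad j\in\mathcal N_i, \tag{1}$$
where $c_{ij}(x_i,x_j)=c_{ji}(x_j,x_i)$. The target is the origin, and the stage costs are $l_i=\|x_i\|_{Q_i}^2+\|u_i\|_{R_i}^2$.

**Assumption 1.** Each pair $(A_i,B_i)$ is stabilizable and $Q_i,R_i\succ0$. All components of $h_i$ and $c_{ij}$ are convex, twice continuously differentiable, and negative at the origin.

Let $P_i$ and $K_i$ be the Riccati matrix and the gain of the linear-quadratic regulator (LQR). We use the terminal sets $\mathcal X_i^f=\{x_i:\|x_i\|_{P_i}^2\le\gamma\}$. Here $\gamma>0$ is so small that (1) holds strictly whenever all states lie in these sets and $u_i=K_ix_i$.

At time $k$, a *plan* $z=(z_1,\dots,z_M)$ consists of input sequences of length $N$. Predicted states are affine in $z_i$, and the cost
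$$J_i(z_i)=\sum_{\kappa=k}^{k+N-1}l_i(x_i[\kappa|k],u_i[\kappa|k])+\|x_i[k+N|k]\|_{P_i}^2$$
is a strictly convex quadratic.

We list the scalar constraints (1) for $\kappa=k,\dots,k+N-1$ and the terminal constraints as $s_e(z)\ge0$, counting shared constraints once. Each *slack* $s_e$ is concave and depends on at most two blocks. A plan is *feasible* if all slacks are nonnegative, and *strictly feasible* if all are positive.

**Assumption 2.** A strictly feasible plan is available at $k=0$.

The initialization in [1] also requires a margin, though only in the state constraints.

### B. Network Topology

Two subsystems communicate if they share a constraint. Their messages contain predicted state trajectories only.

### C. Control Objective

All states shall converge to the origin while (1) holds, and no avoidable cost shall remain. A feasible plan $y$ *improves* $z$ if $J_i(y_i)\le J_i(z_i)$ for all $i$. Following [16], we define the *gap* of a feasible plan as
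$$G(z)=\max\Big\{\sum_i\big(J_i(z_i)-J_i(y_i)\big)\ :\ y\text{ improves }z\Big\}.$$
Thus $G(z)=0$ exactly if $z$ is Pareto optimal, that is, no cost can be lowered without raising another.

## III. MAIN RESULTS

### A. Local Optimization Problems

Let $\Phi(z)=\sum_e1/s_e(z)$ for strictly feasible $z$, and $\Phi(z)=\infty$ otherwise. This function is convex and lower semicontinuous. For strictly feasible $z$ and feasible $y$, concavity of the slacks gives
$$\nabla\Phi(z)^T(y-z)\le\sum_e\frac{s_e(z)-s_e(y)}{s_e(z)^2}\le\Phi(z). \tag{2}$$

Given a strictly feasible reference plan $z$ and a *budget* $\delta>0$, the consistency set of subsystem $i$ is
$$\mathcal C_i(z,\delta)=\{v_i:\ \Phi(2v_i-z_i,z_{-i})\le\Phi(z)+2\delta\}. \tag{3}$$
Terms that do not involve $i$ cancel, so only the neighbors' trajectories are needed. The set is closed and convex, and it contains $z_i$. It allows a subsystem to take more room at one stage by giving up room at another.

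In round $t$, all subsystems solve in parallel
$$z_i^{t+1}=\arg\min\{J_i(v_i):\ v_i\in\mathcal C_i(z^t,\delta_t)\}. \tag{4}$$
The minimizer exists and is unique, and $J_i(z_i^{t+1})\le J_i(z_i^t)$.

### B. Distributed MPC Algorithm

The algorithm uses common budgets $\delta_t>0$ and $T_k\ge1$ rounds at time $k$.

- **1.** Set $k=0$ and take $z^0$ from Assumption 2.
- **2.1.** For $t=0,\dots,T_k-1$, neighbors exchange the trajectories of $z^t$, and all subsystems solve (4).
- **2.2.** Each subsystem applies the first input of $z_i^{T_k}$.
- **2.3.** Each subsystem drops that input and appends $K_ix_i[k+N|k]$ to obtain its new $z_i^0$.
- **2.4.** Increase $k$ and return to step 2.1.

### C. Guarantees and Properties of the Algorithm

Assumptions 1 and 2 hold throughout. We first show that the sets (3) are mutually compatible.

**Lemma 1.** Let $z$ be strictly feasible and $v_i\in\mathcal C_i(z,\delta)$ for all $i$. Then
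$$\Phi(v)\le\Phi(z)+\delta\,\#\{i:v_i\ne z_i\}.$$
In particular, $v$ is strictly feasible.

*Proof.* For a term $1/s_e$ that involves $i$ and $j$, apply convexity to
$$(v_i,v_j)=\tfrac12(2v_i-z_i,z_j)+\tfrac12(z_i,2v_j-z_j).$$
For a term that involves only $i$, use $v_i=\frac12(2v_i-z_i)+\frac12z_i$. Summation gives
$$\Phi(v)-\Phi(z)\le\tfrac12\sum_i\big[\Phi(2v_i-z_i,z_{-i})-\Phi(z)\big].$$
Each bracket is at most $2\delta$ and vanishes if $v_i=z_i$. ∎

Next, we fix the time-step and study (4) for all $t\ge0$. Define the accumulated budget and two related quantities by
$$b_t=\frac{\Phi(z^0)}{M}+\sum_{\tau<t}\delta_\tau,\qquad \alpha_t=\frac{\delta_t}{b_t},\qquad r_t=\frac1{M^2b_t}.$$
Lemma 1 yields $\Phi(z^t)\le Mb_t$.

The iteration is invariant under blockwise affine changes of coordinates. For the analysis, we may therefore assume
$$J_i(z_i)=\text{const}+|z_i|^2/\Lambda^2$$
with any $\Lambda>0$. Choose $D>0$ with $|z_i^0|\le D$ for all $i$. All iterates lie in $\mathcal B=\{z:|z_i|\le D\ \forall i\}$.

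Let $S,L_1,L_2$ bound $|s_e|$, $|\nabla_is_e|$ and the spectral norm of $\nabla_i^2s_e$ on $\mathcal B$. Dilating the coordinates, together with $\Lambda$ and $D$, leaves $S$ unchanged and shrinks $L_1$ and $L_2$. Hence we may assume
$$16L_1^2+4L_2S\le1. \tag{5}$$

We measure progress by $\varphi(z_i)=|z_i|+|z_i|^2$, which ranks plans exactly as $J_i$ does. On $\mathcal B$, we have $\varphi\le F:=D+D^2$.

**Lemma 2.** Suppose that
$$\delta_t\le\min\{b_t/8,\ 1/(2M^2D)\}. \tag{6}$$

(i) It holds that $|z_i^{t+1}|\le\max\{0,\ |z_i^t|-(r_t-r_{t+1})\}$.

(ii) Let $y_i$ satisfy $w:=\varphi(z_i^t)-\varphi(y_i)>0$ and
$$4M^3\delta_tb_tw\le1. \tag{7}$$
Set $a=\nabla_i\Phi(z^t)^T(y_i-z_i^t)$ and $\rho=\alpha_t(2-a/b_t)$. Then $\rho\le\frac12$ and
$$\varphi(z_i^{t+1})-\varphi(y_i)\le(1-\rho)w.$$

*Proof.* We drop the index $t$ and put $\beta=Mb$ and $g=\nabla_i\Phi(z)$. By (5), $|g|\le L_1\sum_es_e^{-2}\le\beta^2/4$. We first show that
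$$|z_i+2v|\le D,\quad g^Tv+\beta^3|v|^2\le\delta\quad\Longrightarrow\quad z_i+v\in\mathcal C_i(z,\delta). \tag{8}$$
If $|v|>1/\beta$, then $g^Tv+\beta^3|v|^2>3\beta/4>\delta$. So $|v|\le1/\beta$.

On the segment from $z_i$ to $z_i+2v$, each slack therefore drops by at most $1/(2\beta)\le s_e(z)/2$. On this segment, the Hessian of $1/s_e$ in block $i$ has norm at most
$$16L_1^2s_e(z)^{-3}+4L_2s_e(z)^{-2}\le s_e(z)^{-3}.$$
These bounds sum to at most $\beta^3$. By Taylor's theorem, $\Phi$ increases by at most $2g^Tv+2\beta^3|v|^2\le2\delta$, which proves (8).

(i) Let $v$ point from $z_i$ to the origin and have length $\min\{|z_i|,\delta/\beta^2\}$. Then $|z_i+2v|\le|z_i|$ and
$$g^Tv+\beta^3|v|^2\le\delta/4+\delta^2/\beta\le\delta.$$
The claim follows from (8) and $\delta/\beta^2\ge r_t-r_{t+1}$.

(ii) Let $d=y_i-z_i$. Since $|d|\le2D$, we have $|a|\le\beta^2D/2$, and (6) gives $\rho\le2\alpha+\delta M^2D/2\le\frac12$. If $\rho\le0$, the claim follows because costs do not increase. Otherwise, set
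$$\chi=a/b,\qquad \lambda=1+\frac{|d|^2}{2w},\qquad \theta=\rho/\lambda\le\tfrac12,\qquad v=\theta d.$$
Then $z_i+2v$ lies between $z_i$ and $y_i$, and $g^Tv=\delta\chi(2-\chi)/\lambda$. Using (7) and $(2-\chi)^2/2\le1+(1-\chi)^2$, we get
$$\beta^3|v|^2=2M^3\delta^2bw\,(2-\chi)^2\,\frac{\lambda-1}{\lambda^2}\le\frac\delta\lambda\big[\lambda-1+(1-\chi)^2\big].$$
Because $\chi(2-\chi)+(1-\chi)^2=1$, the two terms sum to at most $\delta$. Thus (8) applies. Optimality of $z_i^{t+1}$ and strong convexity of $\varphi$ give
$$\varphi(z_i)-\varphi(z_i^{t+1})\ge\theta w+\theta(1-\theta)|d|^2\ge\theta\lambda w=\rho w.\qquad∎$$

For the main theorem, define
$$\Gamma=\big(e^4\max\{1,4M^2b_0F\}\big)^M,\qquad \bar\delta=\min\Big\{\frac{b_0}8,\frac1{2M^2D},\frac1{2M\Gamma}\Big\}.$$
Both numbers depend only on the problem data and $z^0$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\sum_t\delta_t=\infty$. Suppose that either

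(a) $\delta_t\le\bar\delta$ for all $t$, or

(b) $\delta_tb_t\to0$.

Then $z^t$ converges to a Pareto-optimal plan that improves $z^0$, and $G(z^t)=O(1/b_t)$. In case (a),
$$G(z^t)\le\frac{\max\{\Gamma,D\}}{2M\Lambda^2b_t}\qquad\text{for all }t. \tag{9}$$
If the unconstrained minimizers of the $J_i$ do not form a feasible plan, then $G(z^t)=\Theta(1/b_t)$ in both cases.

*Proof.* We start with case (a), in which (6) holds for all $t$.

*Active subsystems:* By Lemma 2(i),
$$|z_i^{t'}|\le\max\{0,\ |z_i^t|-r_t+r_{t'}\}\qquad\text{for }t'\ge t. \tag{10}$$
Call $i$ *active* in round $t$ if $|z_i^t|>r_t/2$, and let $\mathcal A_t$ be the set of active subsystems. Let $t_i$ be the first round in which $i$ is inactive, if there is one. For $t\ge t_i$, (10) gives
$$|z_i^t|\le\max\{0,r_t-r_{t_i}/2\}\le r_t/2.$$
So $i$ stays inactive, and it rests at the origin once $b_t\ge2b_{t_i}$. Any round $\tau$ in which it moves therefore satisfies $b_{\tau+1}\le\frac98b_\tau\le\frac94b_{t_i}$.

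Lemma 1 charges only subsystems that move. Assigning the initial share $b_0$ to each subsystem, we obtain
$$\Phi(z^t)\le b_t\,\#\mathcal A_t+\tfrac94\sum_{i\notin\mathcal A_t}b_{t_i}. \tag{11}$$

*Induction claim:* We show for every $T\ge0$ that
$$\varphi(z_i^T)-\varphi(y_i)\le\Gamma r_T/2\quad\text{for all }i\in\mathcal A_T\text{ and all }y\text{ improving }z^T. \tag{12}$$
Assume this for all rounds before $T$, and fix $y$. Choose $T'>T$ with $r_{T'}\le r_T/2$, and let $\bar y=(y+z^{T'})/2$. By convexity, $\bar y$ improves $z^t$ for every $t\le T$. Define
$$w_i^t=\varphi(z_i^t)-\varphi(\bar y_i),\qquad Y_i^t=4w_i^t/r_t.$$

Let $t\le T$ and $i\in\mathcal A_t$. By (10), $|z_i^t|-|z_i^{T'}|\ge r_t/2$. Convexity of $\varphi$ then yields
$$w_i^t\ge\tfrac12\big(\varphi(z_i^t)-\varphi(y_i)\big)+r_t/4,\qquad\text{hence }Y_i^t\ge1. \tag{13}$$

For $t<T$, the induction hypothesis applied to $\bar y$ gives $w_i^t\le\Gamma r_t/2$. So (7) follows from $\delta_t\le1/(2M\Gamma)$. Let $a_i^t$ and $\rho_i^t$ be the quantities of Lemma 2(ii) for $\bar y_i$. Then
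$$Y_i^{t+1}\le(1+\alpha_t)(1-\rho_i^t)Y_i^t\le e^{\alpha_t-\rho_i^t}\,Y_i^t. \tag{14}$$

*Nash product:* A single $Y_i^t$ may grow, but their product stays bounded. To see this, define $a_i^t$ by the same formula for inactive $i$. Since $|\bar y_i|\le|z_i^t|\le r_t/2$, we have $|a_i^t|\le b_t/4$. Moreover, $a_i^t=0$ if $b_t\ge2b_{t_i}$. Thus $|a_i^t|\le b_{t_i}/2$.

By (2), $\sum_ia_i^t\le\Phi(z^t)$. Together with (11), this gives
$$\sum_{i\in\mathcal A_t}(\alpha_t-\rho_i^t)=\alpha_t\sum_{i\in\mathcal A_t}\Big(\frac{a_i^t}{b_t}-1\Big)\le\frac{3\delta_t}{b_t^2}\sum_{i\notin\mathcal A_t}b_{t_i}.$$
Since $\delta_t/b_t^2\le\frac98(1/b_t-1/b_{t+1})$, the sum of the right-hand side over $t<T$ is at most $27M/8$.

For $i\in\mathcal A_0$, let $\tau_i\le T$ be its last active round up to $T$. We remove from the sum the terms with $t=\tau_i<T$. There are at most $M$ of them, and each is at least $-\frac12$. Hence
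$$\sum_{i\in\mathcal A_0}\sum_{t<\tau_i}(\alpha_t-\rho_i^t)\le4M.$$
With (14) and $Y_i^0\le4M^2b_0F$, we conclude that
$$\prod_{i\in\mathcal A_0}Y_i^{\tau_i}\le\Gamma. \tag{15}$$
All factors are at least one by (13). Thus $Y_i^T\le\Gamma$ for $i\in\mathcal A_T$, and (13) gives (12).

*Gap:* In any improvement of $z^T$, an active subsystem saves at most $\Gamma r_T/(2\Lambda^2)$ by (12). An inactive one saves at most $|z_i^T|^2/\Lambda^2\le Dr_T/(2\Lambda^2)$. Summation gives (9).

In case (b), both (6) and $4M^3\delta_tb_tF\le1$ hold from some round $t_*$ on. Then (7) holds without the induction hypothesis. The rest of the argument used only $z^0\in\mathcal B$ and $\Phi(z^0)\le Mb_0$. It therefore applies from round $t_*$, with $b_{t_*}$ in place of $b_0$ in $\Gamma$.

*Convergence and lower bound:* The iterates are bounded. Their cluster points are feasible, have the same costs, and improve every $z^t$. Since $G(z^t)\to0$, they are Pareto optimal. The midpoint of two distinct cluster points would lower some cost and raise none. Hence $z^t$ has a limit $z^\infty$.

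If the unconstrained minimizers are not jointly feasible, then $z_i^\infty\ne0$ for some $i$. By (10), $|z_i^t|\ge|z_i^\infty|+r_t$. Taking $y=z^\infty$ gives $G(z^t)\ge2|z_i^\infty|r_t/\Lambda^2$. ∎

We now turn to the closed loop. Let $J_i^{\rm cl}=\sum_{k\ge0}l_i(x_i[k],u_i[k])$, and choose $\nu$ with $P_i\preceq\nu Q_i$ for all $i$. Below, $z^0$ and $z^{T_0}$ are the plans at $k=0$.

**Theorem 4.** Let Assumptions 1 and 2 hold.

(i) For any positive budgets and any $T_k\ge1$, the algorithm is recursively feasible. The closed loop satisfies (1) and converges to the origin, and $J_i^{\rm cl}\le J_i(z_i^{T_0})$.

(ii) Let $N\ge\nu\sum_iJ_i(z_i^0)/\gamma$. Consider any infinite trajectories that start in the same state, satisfy (1), and have costs $\hat J_i\le J_i^{\rm cl}$ for all $i$. Then
$$\sum_i(J_i^{\rm cl}-\hat J_i)\le G(z^{T_0}).$$

*Proof.* (i) The rounds preserve strict feasibility by Lemma 1. Step 2.3 preserves it by the choice of $\gamma$ and because the LQR does not increase $\|x_i\|_{P_i}$. By the Riccati equation, step 2.3 lowers $J_i$ by exactly the stage cost just incurred. The rounds never raise $J_i$. Summation gives the cost bound, and $Q_i\succ0$ gives convergence.

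(ii) The comparison trajectories satisfy
$$\sum_{\kappa<N}\sum_i\|\hat x_i[\kappa]\|_{P_i}^2\le\nu\sum_iJ_i(z_i^0)\le N\gamma.$$
So at some $\kappa<N$, all of them lie in their terminal sets. Switching to the LQR at that time gives a feasible plan $y$. Since the LQR is optimal, $J_i(y_i)\le\hat J_i\le J_i^{\rm cl}\le J_i(z_i^{T_0})$. The definition of $G$ gives the claim. ∎

The condition on $N$ can always be met, because prolonging $z^0$ by the LQR changes neither its cost nor its strict feasibility.

### D. Determination of Budgets

By Theorem 3(a), every constant budget $\delta\le\bar\delta$ gives $G(z^t)=O(1/t)$. Since $\bar\delta$ depends on the problem, we ask which schedules work without tuning.

**Proposition 5.** Let $\delta_t=(t+1)^{-\omega}$.

(i) If $1/2<\omega\le1$, the plans converge to a Pareto optimum for every problem that satisfies Assumptions 1 and 2. For $\omega<1$, we have $G(z^t)=O(t^{\omega-1})$.

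(ii) If $0\le\omega<1/2$, there is such a problem with three subsystems and $\inf_tG(z^t)>0$.

*Proof.* Part (i) follows from Theorem 3(b). For (ii), we let one subsystem squeeze two others that can only move together.

*Construction:* Subsystems $i=1,2$ choose $(p_i,q_i)$ with cost $(p_i-\bar p)^2+q_i^2$. Subsystem 3 chooses $\zeta$ with cost $(\zeta+1)^2$. The slacks are
$$q_1+q_2\pm(p_1-p_2),\qquad \zeta-q_1,\qquad \zeta-q_2.$$
Initially, $p_i=0$, $q_i=1/20$ and $\zeta=1/10$.

To realize this as an MPC problem, take states $(\xi_i,\eta_i)$ with $\xi_i^+=u_i+\eta_i$ and $\eta_i^+=0$. Let $\xi_i[0]=0$, $Q_i=I$, $R_i=I$ and $N=2$. Here $\xi_i$ is the deviation of the above variables from their initial values, and the slacks define the state constraints. Then
$$J_i=\text{const}+2|\xi_i[1]-\eta_i[0]/2|^2+2|\xi_i[2]|^2,$$
so $\eta_i[0]$ sets the preferred point. We initialize $\xi_i[2]=0$. This value minimizes both its cost term and the terminal barrier term, so it never changes.

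*One round:* By symmetry, $p_1=p_2$ and $q_1=q_2=:q>0$ in all rounds. Let $s=\zeta-q>0$, and mark next values by a prime. Subsystem 3 lowers $\zeta$ by $\ell$, where
$$\frac1{s-2\ell}=\frac1s+\delta,\qquad\text{that is,}\qquad \ell=\frac{\delta s^2}{2(1+\delta s)}.$$
In particular, $\delta\zeta\le1/10$ in all rounds.

Let $(V,W)/2$ be the step of subsystems 1 and 2, and put $m=2q+W=2q'$. Their consistency constraint reads
$$\frac1{m+V}+\frac1{m-V}+\frac1{s-W}\le\frac1q+\frac1s+2\delta, \tag{16}$$
with positive denominators. Lowering $W$ would lower their cost. At the optimum, the derivative of the left-hand side in $W$ is therefore nonpositive. This implies $\frac1{s-W}\le\frac1{m+V}+\frac1{m-V}$, and (16) gives $\frac2{s-W}\le\frac1q+\frac1s+2\delta$. Consequently,
$$s'=\frac{s-2\ell}2+\frac{s-W}2\ge\frac{10}{11}\Big(\frac s2+\frac{qs}\zeta\Big).$$

If $s\ge\zeta/3$, the bracket is at least $7\zeta/18$, so $s'\ge\zeta/3\ge\zeta'/3$. By induction, $s\ge\zeta/3$ always. It follows that $1/\zeta'-1/\zeta\ge\ell/\zeta^2\ge\delta/20$, and hence $\zeta_t=O(t^{\omega-1})$.

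*Total motion:* Define
$$E=2\delta+\frac1q+\frac1s-\frac2m-\frac1{s-W}.$$
By (16), $E\ge2V^2/m^3$. Since $m\le2\zeta$, we get $V^2\le4\zeta^3E$.

For $\Psi=1/q+2/s$, convexity gives
$$\Psi'\le\frac2m+\frac1{s-2\ell}+\frac1{s-W}=\Psi+3\delta-E.$$
Thus $\sum_{t<T}E_t=O(T^{1-\omega})$. By the Cauchy–Schwarz inequality,
$$\sum_{T\le t<2T}|V_t|\le\Big(4T\zeta_T^3\sum_{t<2T}E_t\Big)^{1/2}=O(T^{\omega-1/2}).$$
Summing over $T=1,2,4,\dots$ and adding $|V_0|\le2\zeta_0$ shows that $|p_i|\le C_\omega$ in all rounds, where $C_\omega$ does not depend on $\bar p$.

Choose $\bar p=C_\omega+1$. Moving $p_1$ and $p_2$ to $\bar p$ changes no slack and lowers both costs by at least one. Hence $G(z^t)\ge2$ for all $t$. ∎

*Remark 1.* The constants $\Gamma$ and $1/\bar\delta$ are exponential in $M$, and we do not know whether this is necessary. A weaker guarantee has polynomial constants. Suppose that $\sum_t\delta_t=\infty$, and that (6) and $4M^3\delta_tb_tF\le1$ hold for all $t$. This permits $b_t$ of order $\sqrt t$, and (15) remains valid. In any improvement of $z^t$, at most half of the subsystems then save more than $\max\{\Gamma^{2/M},D\}\,r_t/(2\Lambda^2)$. The number $\Gamma^{2/M}$ is polynomially bounded in $M$, $b_0$ and $D$.

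## IV. EXAMPLE

We compare the proposed algorithm analytically with *stagewise schemes*. By this we mean any scheme whose closed loop satisfies (1) and whose plans, apart from the shift in step 2.3, change only as follows. A subsystem minimizes its own cost $J_i$ subject to its dynamics, its terminal constraint, and constraints $x_i[\kappa|k]\in\mathcal S_{i,\kappa}$. Each $\mathcal S_{i,\kappa}$ contains the corresponding state of its latest plan.

The sets may have any shape, may be chosen with full knowledge of all costs, and may be updated any finite number of times per time-step. This class contains every reference update that satisfies [1, Assumption 1]. It also contains sequential schemes in which each subsystem minimizes its own cost while the other plans are frozen.

Two subsystems share one task at time 1 and another at time 2. Their states are $(p_i,q_i,\eta_i)\in\mathbb R\times\mathbb R\times\mathbb R^3$, with
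$$(p_i,q_i)^+=u_i,\qquad \eta_i^+=(0,\eta_{i,1},\eta_{i,2}).$$
Initially, $p_i=q_i=0$ and $\eta_i=(1,0,0)$, so $\eta_i$ acts as a clock. The coupled constraints are
$$p_1+p_2\ge\eta_{1,2}+\eta_{2,2}-1,\qquad q_1+q_2\ge\eta_{1,3}+\eta_{2,3}-1.$$
They require $p_1+p_2\ge1$ at time 1 and $q_1+q_2\ge1$ at time 2. All other lower bounds equal $-1$.

For $\varepsilon\in(0,1)$, take $R_1=\frac12\operatorname{diag}(1,\varepsilon)$, $R_2=\frac12\operatorname{diag}(\varepsilon,1)$, $Q_i=\operatorname{diag}(R_i,\frac\varepsilon3I)$ and $N\ge3$. Then $K_i=0$ and
$$J_1=\varepsilon+\sum_{\kappa\ge1}\big(p_1[\kappa]^2+\varepsilon q_1[\kappa]^2\big),\qquad J_2=\varepsilon+\sum_{\kappa\ge1}\big(\varepsilon p_2[\kappa]^2+q_2[\kappa]^2\big).$$

The initial plan splits both tasks evenly: $p_i[1]=q_i[2]=2/3$, and all other values are zero. Assumptions 1 and 2 hold. The minimum of $p_1^2+\varepsilon p_2^2$ subject to $p_1+p_2\ge1$ is $\varepsilon/(1+\varepsilon)$. By symmetry, the centralized minimizer of $J_1+J_2$ therefore gives each subsystem the cost
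$$J^*=\varepsilon+\frac\varepsilon{1+\varepsilon}<2\varepsilon.$$

**Proposition 6.** From this initial plan, every stagewise scheme gives both subsystems
$$J_i^{\rm cl}\ge\tfrac19+\varepsilon>\frac{J^*}{18\varepsilon}.$$
The proposed algorithm, with budgets as in Theorem 3, gives both subsystems $J_i^{\rm cl}\le J^*+O(1/b_{T_0})$.

*Proof.* A stagewise local problem splits into independent problems for the pairs $(p_i[\kappa],q_i[\kappa])$. The previous value is feasible in each of them, so no summand of $J_i$ ever increases. In particular, $\varepsilon p_2[1]^2+q_2[1]^2\le4\varepsilon/9$. Thus $p_2[1]\le2/3$, which forces $p_1[1]\ge1/3$. Likewise, $q_1[2]\le2/3$ forces $q_2[2]\ge1/3$. This proves the first claim.

Now exchange the two subsystems, the variables $p$ and $q$, and the times 1 and 2. This map preserves $\Phi$ and $z^0$ and exchanges the two costs. Since (4) has unique solutions, $J_1(z_1^t)=J_2(z_2^t)$ for all $t$. The centralized minimizer therefore improves $z^t$, and $G(z^t)=2(J_i(z_i^t)-J^*)$. Theorems 3 and 4(i) give the second claim. ∎

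Each subsystem would gain by taking over the task that is cheap for it and handing over the other. This requires accepting a higher cost at one stage in return for a lower cost at another. The sets (3) can offer that exchange, whereas stagewise sets cannot.

## V. CONCLUSION

For convex linear-quadratic DMPC with a strictly feasible initial plan, consistency constraints suffice to lead selfish subsystems to Pareto optimality in parallel. Stagewise sets that contain the previous plan can lose an unbounded factor. Horizon-wide sets with a sufficiently small constant budget close the gap at rate $1/t$. One round per time-step already ensures constraint satisfaction and convergence to the target, while the efficiency guarantee requires additional rounds. The borderline schedule $\omega=1/2$, a polynomial dependence on $M$, and the extension to nonlinear dynamics and non-convex constraints remain open.
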